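\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cN{\mathcal{N}}

\title{Per-instance Privacy of Posterior Sampling:\\ A One-dimensional Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of \citet{wang2019per} that bounds the per-instance differential privacy (pDP) of the One-Posterior-Sample (OPS) estimator in linear and ridge regression by the target's leverage score and residual. We give a short proof that uses Bayes' rule and one scalar Gaussian integral, with no determinants, hat matrices or matrix inversion formulas. The theorem is false as printed, so we prove it with two corrections: $\log(2/\delta)$ becomes $2\log(2/\delta)$, and the in-sample expression is replaced by one that does equal the out-of-sample expression. In fact the proof gives the smallest $\delta$ with which Wang's formula can hold on all instances. As a consequence, we also obtain the printed out-of-sample bound, unchanged, for every $\delta$ at which it is true.
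\end{abstract}

\section{Introduction}

A draw from a posterior distribution is already random, and this randomness gives some privacy to the people in the data set \citep{dimitrakakis2014robust,wang2015privacy}. In regression the amount varies from person to person. Per-instance differential privacy \citep{wang2019per} records this variation by imposing the inequalities of differential privacy \citep{dwork2006calibrating} on a single data set and a single target. Wang's main theorem says that OPS protects a target well when the target has small leverage and is predicted accurately from the rest of the data.

The bound depends on the data through only these two numbers. Its proof, however, compares two $d$-dimensional Gaussian densities, and the two numbers emerge only after a long matrix calculation. This suggests a question:
\begin{center}
\textsf{``Can the whole analysis be carried out on the real line?''}
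\end{center}
It can. Adding a point $(x,y)$ multiplies the posterior by a function of the prediction $x^T\theta$. The mean and variance of that prediction are determined by the residual and the leverage score, so nothing else needs to be computed.

We make three contributions.
\begin{enumerate}
\item We prove the pDP bound for OPS, in out-of-sample and in-sample form, by completing a single square (Theorem~\ref{thm:main}).
\item We obtain both inequalities in the definition of pDP with the same $\epsilon$. The original argument treats only one of them for each of its two expressions.
\item We show that our statement is sharp and that the printed one cannot hold (Proposition~\ref{prop:sharp} and Corollary~\ref{cor:printed}).
\end{enumerate}

The corrections do not narrow the scope of the theorem. As in the original, the dimension, the data, the target, the parameters of the algorithm and $\delta$ are all arbitrary.

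\subsection{Symbols and notations}

The data set is $Z=(X,\mathbf{y})$ with $X\in\R^{n\times d}$ and $\mathbf{y}\in\R^n$. The target is $z=(x,y)\in\R^d\times\R$, and $[Z,z]$ is $Z$ with $z$ appended. Fix $\gamma>0$ and $\lambda\geq0$, and put $H=X^TX+\lambda I$ and $H'=H+xx^T$. We assume that $H$ is invertible, which is exactly the condition for OPS to be defined on $Z$. Let $\hat\theta$ and $\hat\theta'$ be the ridge estimates on $Z$ and $[Z,z]$. The out-of-sample and in-sample leverage scores and residuals are
\[
\mu=x^TH^{-1}x,\qquad r=y-x^T\hat\theta,\qquad
\mu'=x^T(H')^{-1}x,\qquad r'=y-x^T\hat\theta'.
\]
For $t\geq0$ we write $\tau(t)=\P(|N|>t)$, where $N\sim\cN(0,1)$. The Chernoff bound gives $\tau(t)\leq2e^{-t^2/2}$.

\subsection{Related work}

\paragraph{Per-instance analysis.}
The closest work is Theorem~14 in the arXiv version of \citet{wang2019per}, whose proof is the only one of this bound that we know. The quadratic formula \eqref{eq:loss} for the privacy loss is the outcome of Wang's matrix calculation, and bounding it term by term on a Gaussian tail event is also Wang's step. Table~\ref{tab:compare} lists what we do differently. \citet{redberg2021privately} carry out a per-instance analysis of a different algorithm, objective perturbation, using a change of variables and the matrix determinant lemma.

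\begin{table}[ht]
\centering
\caption{The two proofs, step by step.}\label{tab:compare}
\small
\begin{tabular}{l|l|l}
 & \citet{wang2019per} & This paper\\\hline
Exponent of the density ratio & Woodbury formula, block hat matrix & Bayes' rule\\
Normalizing constant & matrix determinant lemma & one scalar Gaussian integral\\
In-sample form & a second Woodbury calculation & read off from the same integral\\
Both inequalities with one $\epsilon$ & not established & recenter the same scalar
\end{tabular}
\end{table}

\paragraph{Neighboring posteriors via Bayes' rule.}
It is well known that the log-ratio of two neighboring posteriors is one log-likelihood term plus a constant. This underlies the analyses of \citet{dimitrakakis2014robust}, \citet{wang2015privacy} and \citet{geumlek2017renyi}. \citet{zhou2026inherent} build a general R\'enyi-divergence framework on it, which includes Gaussian linear regression, and they stress that adding and removing a point behave differently. The same identity, together with the reduction to a low-dimensional marginal, is classical in Bayesian case-deletion diagnostics \citep{weiss1992graphical,peruggia1997variability}. We borrow both ideas.

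\paragraph{Privacy of Gaussian outputs.}
\citet{wei2023normal} express the optimal $\delta$ for any pair of Gaussians through generalized $\chi^2$ distribution functions. They also compare the two directions when the means are equal and the covariances are ordered. \citet{maciazek2026differential} gives R\'enyi bounds for Gaussian process posteriors. Our proof uses none of these results. We have not seen our treatment of the second pDP inequality, or the sharp correction of Wang's theorem, in earlier work.

\section{Per-instance differential privacy and OPS}\label{sec:setup}

\begin{definition}[pDP \citep{wang2019per}]\label{def:pdp}
Let $P$ and $Q$ be the output distributions of an algorithm $\cA$ on $Z$ and on $[Z,z]$. Then $\cA$ is $(\epsilon,\delta)$-pDP for $(Z,z)$ if every measurable set $S$ satisfies
\[
P(S)\leq e^{\epsilon}Q(S)+\delta\qquad\text{and}\qquad Q(S)\leq e^{\epsilon}P(S)+\delta.
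\]
\end{definition}
The condition is trivial for $\delta\geq1$. From now on $\cA$ is OPS, which releases one draw from
\[
p(\theta|X,\mathbf{y})\propto e^{-\frac{\gamma}{2}\left(\|\mathbf{y}-X\theta\|^2+\lambda\|\theta\|^2\right)}.
\]
Thus $P=\cN(\hat\theta,(\gamma H)^{-1})$ and $Q=\cN(\hat\theta',(\gamma H')^{-1})$. We write $p$ and $q$ for their densities.

\section{pDP analysis of OPS in one dimension}

\subsection{The bound}

\begin{theorem}[Wang's bound for OPS, corrected]\label{thm:main}
For every data set $Z$, target $z$ and $t\geq1$, OPS is $(\epsilon_t,\tau(t))$-pDP, where
\begin{align}
\epsilon_t&:=\frac12\left|-\log(1+\mu)+\frac{\gamma\mu}{1+\mu}\,r^2\right|+\frac{\mu}{2}\,t^2+t\sqrt{\gamma\mu}\,|r|\label{eq:out}\\
&\phantom{:}=\frac12\left|\log(1-\mu')+\frac{\gamma\mu'}{(1-\mu')^2}\,r'^2\right|+\frac{\mu'}{2(1-\mu')}\,t^2+\frac{t\sqrt{\gamma\mu'}}{(1-\mu')^{3/2}}\,|r'|.\label{eq:in}
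\end{align}
In particular, for every $0<\delta<1$, OPS is $(\epsilon_t,\delta)$-pDP with $t=\sqrt{2\log(2/\delta)}$.
\end{theorem}

\begin{proof}
If $x=0$ then $P=Q$ and $\mu=\mu'=0$, so assume $x\neq0$. Put $b=\sqrt{\gamma\mu}\,r$ and $U=\sqrt{\gamma/\mu}\;x^T(\hat\theta-\theta)$. Then $U\sim\cN(0,1)$ under $P$, and $y-x^T\theta=r+\sqrt{\mu/\gamma}\,U$.

\emph{The privacy loss.} Since $q\propto p\,e^{-\gamma(y-x^T\theta)^2/2}$, there is a constant $c$ such that
\begin{equation}\label{eq:loss}
L:=\log\frac pq=c+bU+\frac\mu2U^2.
\end{equation}
As $L$ is a function of $U$, the density of $U$ under $Q$ is $(2\pi)^{-1/2}e^{-c-bu-(1+\mu)u^2/2}$. Completing the square, and using that the total mass is one, we get
\begin{equation}\label{eq:square}
W:=U+\frac{b}{1+\mu}\sim\cN\Big(0,\frac1{1+\mu}\Big)\ \text{ under }Q,
\qquad 2c=\frac{b^2}{1+\mu}-\log(1+\mu).
\end{equation}
Hence $\epsilon_t=|c|+|b|t+\mu t^2/2$.

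\emph{The two tails.} By \eqref{eq:loss}, $|L|>\epsilon_t$ forces $|U|>t$. So $P(L>\epsilon_t)\leq\tau(t)$. If $L<-\epsilon_t$, then again $|U|>t\geq1$, so that $\log(1+\mu)\leq\mu\leq\frac\mu2(U^2+t^2)$. Substituting $bU=bW-2c-\log(1+\mu)$ into \eqref{eq:loss} gives
\[
-\epsilon_t>L=-c+bW+\frac\mu2U^2-\log(1+\mu)\geq-|c|-|b||W|-\frac\mu2t^2,
\]
which forces $|W|>t$. Under $Q$, $W$ is a centered Gaussian of variance at most one, so $Q(L<-\epsilon_t)\leq\tau(t)$. This proves pDP, because every measurable $S$ satisfies
\[
P(S)\leq e^{\epsilon_t}Q(S)+P(L>\epsilon_t),\qquad Q(S)\leq e^{\epsilon_t}P(S)+Q(L<-\epsilon_t).
\]
For $0<\delta<1$, the choice $t=\sqrt{2\log(2/\delta)}$ has $t>1$ and $\tau(t)\leq\delta$.

\emph{The in-sample form.} Under $Q$, the variable $y-x^T\theta=\frac{r}{1+\mu}+\sqrt{\mu/\gamma}\,W$ has mean $r'$ and variance $\mu'/\gamma$. Thus $r'=r/(1+\mu)$ and $\mu'=\mu/(1+\mu)$, which turn \eqref{eq:out} into \eqref{eq:in}.
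\end{proof}

\subsection{Sharpness and the printed statement}

The proof of the theorem is now complete. The rest of this section explains why its statement has to differ from the original. \citet{wang2019per} asserts $(\epsilon_t,\delta)$-pDP with $t=\sqrt{\log(2/\delta)}$, and asserts that $\epsilon_t$ equals
\begin{equation}\label{eq:printed}
\epsilon_t':=\frac12\left|-\log(1-\mu')-\frac{\gamma\mu'}{1-\mu'}\,r'^2\right|+\frac{\mu'}{2}\,t^2+t\sqrt{\gamma\mu'}\,|r'|.
\end{equation}

\begin{remark}[A counterexample to both assertions]\label{rem:example}
Take $d=1$, $\gamma=1$, $\lambda=0$, $Z=\{(1,0)\}$, $z=(-1,0)$ and $\delta=10^{-6}$. Then $P=\cN(0,1)$, $Q=\cN(0,1/2)$, $\mu=1$, $\mu'=1/2$ and $r=r'=0$. At $t=\sqrt{\log(2/\delta)}$ we have $\epsilon_t'<\epsilon_t=\log2000$. For $S=\{|\theta|>4\}$, we have $Q(S)=\tau(4\sqrt2)<1.6\times10^{-8}$, and so
\[
e^{\epsilon_t}Q(S)+\delta<3.3\times10^{-5}<6\times10^{-5}<\tau(4)=P(S).
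\]
\end{remark}

Two steps of the original proof are responsible. The Gaussian tail is bounded using $e^{-t^2}$ in place of $e^{-t^2/2}$. Also, each of the two expressions is derived from a tail bound under only one of $P$ and $Q$, and such a bound yields only one inequality of Definition~\ref{def:pdp}.

Letting the leverage grow in this example shows that Theorem~\ref{thm:main} concedes no more than it must.

\begin{proposition}[Sharpness]\label{prop:sharp}
Fix $\gamma>0$, $\lambda\geq0$ and $t\geq0$.
\begin{enumerate}
\item If OPS is $(\epsilon_t,\delta)$-pDP for all $(Z,z)$, then $\delta\geq\tau(t)$.
\item If OPS is $(\epsilon_t',\delta)$-pDP for all $(Z,z)$, then $\delta\geq1$.
\end{enumerate}
\end{proposition}

\begin{corollary}[Exact range of the printed bound]\label{cor:printed}
Let $0<\delta<1$ and $t=\sqrt{\log(2/\delta)}$. Then OPS is $(\epsilon_t,\delta)$-pDP for all $(Z,z)$ if and only if $\tau(t)\leq\delta$. This condition is equivalent to $\delta\geq\delta_*$ for an absolute constant $\delta_*$, numerically about $0.063$.
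\end{corollary}

By the second part of Proposition~\ref{prop:sharp}, no choice of $t$ makes \eqref{eq:printed} a pDP bound. A close variant of it does control one of the two inequalities.

\begin{proposition}[One-sided in-sample bound]\label{prop:onesided}
For every $t\geq0$ and measurable $S$, we have $Q(S)\leq e^{\epsilon}P(S)+\tau(t)/2$ with
\[
\epsilon=\frac12\left(-\log(1-\mu')+\frac{\gamma\mu'}{1-\mu'}\,r'^2\right)+t\sqrt{\gamma\mu'}\,|r'|.
\]
\end{proposition}

These three supplementary statements are proved in Appendix~\ref{app:proofs}.

\section{Concluding discussion}

The per-instance privacy of OPS is decided by one Gaussian variable, the sampled prediction at the target. Its two distributions give the privacy loss, both tail bounds and the leave-one-out identities. The dimension never enters, and the same proof applies to a sample path $f$ from a Gaussian process posterior with noise variance $1/\gamma$. One replaces $x^T\theta$ by $f(x)$ and $p/q$ by $dP/dQ$, and takes $\mu=\gamma\,\mathrm{Var}_Pf(x)$ and $r=y-\mathbb{E}_Pf(x)$.

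The corrected out-of-sample bound is at most twice the printed one, so rates derived from that bound are unaffected. Algorithms that use its constants to meet a prescribed privacy budget should be rechecked against Theorem~\ref{thm:main}. We have not done that here.

\appendix
\section{Proofs of supplementary results}\label{app:proofs}

We keep the symbols $L,U,W,b,c$ from the proof of Theorem~\ref{thm:main}, and again set aside the trivial case $x=0$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $d=1$, $Z=\{(1,0)\}$ and $z=(x,0)$ with $x<0$. Then $r=r'=0$, and $\mu=x^2/(1+\lambda)$ can be any positive number. By \eqref{eq:loss} and \eqref{eq:square}, we have $q\leq\sqrt{1+\mu}\,e^{-\mu s^2/2}p$ on the set $S=\{|U|>s\}$, for any $s>0$. So $(\epsilon,\delta)$-pDP requires
\[
\delta\geq P(S)-e^{\epsilon}Q(S)\geq\tau(s)\left[1-\sqrt{1+\mu}\;e^{\epsilon-\mu s^2/2}\right].
\]
For $\epsilon=\epsilon_t=\frac12\log(1+\mu)+\frac12\mu t^2$ and any $s>t$, the bracket tends to $1$ as $\mu\to\infty$. Letting $s\downarrow t$ gives $\delta\geq\tau(t)$. For $\epsilon=\epsilon_t'\leq\frac12\log(1+\mu)+\frac12t^2$, the bracket tends to $1$ for every $s>0$. Letting $s\downarrow0$ gives $\delta\geq1$.
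\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
The condition $\tau(t)\leq\delta$ is necessary by Proposition~\ref{prop:sharp}. When $\delta\leq2/e$ we have $t\geq1$, and it is sufficient by Theorem~\ref{thm:main}.

Now let $2/e<\delta<1$, so that $t^2>\log2>1/e$. The bound $P(L>\epsilon_t)\leq\tau(t)$ did not use $t\geq1$, so only the other tail remains. Put $\alpha=\frac12\log(1+\mu)$ and $\beta=\frac{b^2}{2(1+\mu)}$. Then $c=\beta-\alpha$ and $L\geq c+bU=-(\alpha+\beta)+bW$. Moreover,
\[
\alpha+\beta=|c|+2\min\{\alpha,\beta\}\leq|c|+2\sqrt{\alpha\beta}
=|c|+|b|\sqrt{\frac{\log(1+\mu)}{1+\mu}}\leq|c|+\frac{|b|}{\sqrt e}\leq\epsilon_t.
\]
Hence $Q(L<-\epsilon_t)\leq Q(bW<0)\leq1/2<\delta$.

Finally, consider $g(t)=2e^{-t^2}-\tau(t)=\delta-\tau(t)$ on $[\sqrt{\log2},\infty)$. It is positive at the left endpoint and tends to $0$ at infinity. Its derivative $e^{-t^2/2}\big(\sqrt{2/\pi}-4te^{-t^2/2}\big)$ changes sign exactly once on this interval, from negative to positive. So $g$ has a single zero $t_*$, and $g(t)\geq0$ if and only if $t\leq t_*$. Set $\delta_*=2e^{-t_*^2}$. Numerically, $t_*\approx1.86$ and $\delta_*\approx0.063$.
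\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:onesided}]
Substituting $U=W-b/(1+\mu)$ throughout \eqref{eq:loss} gives
\[
L=-\frac12\left(\log(1+\mu)+\frac{b^2}{(1+\mu)^2}\right)+\frac{bW}{1+\mu}+\frac\mu2W^2.
\]
Since $r'=r/(1+\mu)$ and $\mu'=\mu/(1+\mu)$, the expression in parentheses equals $-\log(1-\mu')+\gamma\mu'r'^2/(1-\mu')$, and the linear term has distribution $\cN(0,\gamma\mu'r'^2)$ under $Q$. The last term is nonnegative. Therefore $Q(L<-\epsilon)\leq\tau(t)/2$, and the claim follows from $Q(S)\leq e^{\epsilon}P(S)+Q(L<-\epsilon)$.
\end{proof}

\end{document}
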